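# A Fractal Scaling Law for Lyapunov-Based Kolmogorov-Arnold Network (KAN) Adaptive Control on Periodic Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov-based Kolmogorov-Arnold Network (Lb-KAN) controllers use a sliding mode term to dominate a reconstruction error that is taken to decay like $G^{-k-1}$, where $G$ is the grid size and $k$ is the spline degree. This paper asks how much sliding gain is actually needed to follow a periodic reference. The critical gain is shown to equal the disturbance bound plus the best uniform error on the reference orbit. For two classes of quick-return references, this error tends to zero for every smooth drift, even without hidden layers. Its rate depends on the timing of the return strokes. If the strokes cover the period, the error is $O(G^{-k-1})$. If they are disjoint and there are at least three states, the error for a generic drift has exact order $G^{-\delta}$, whatever the spline degree. Here $\delta\in(0,1)$ is the Hausdorff dimension of a Cantor set generated by the reference. It is also the best possible Hölder exponent of the edge functions. With two states, the order is $1/\log G$. For three crank motions and a bilinear drift, $\delta\approx0.2955$, and one hidden layer restores the rate $G^{-k-1}$.

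## I. Introduction

Lyapunov-based deep neural networks adapt all of their weights in closed loop [1]. The result in [2] extends this approach to KANs [3], whose learnable univariate edge functions can be plotted and inspected. Asymptotic tracking is obtained there when the sliding gain exceeds the sum of a disturbance bound, a Taylor remainder, and a reconstruction error of order $G^{-k-1}$. That rate comes from [3, Theorem 2.1], which presupposes an exact representation with smooth edges. Smooth functions generally have no such representation [4], and results in [5] give worst-case lower bounds for KANs on full-dimensional domains.

Tracking demands less than approximation on a domain. A periodic reference traces a curve, and a controller needs accuracy only along that curve, as exploited for radial basis functions in [6]. Hence a one-layer KAN might suffice for an arbitrarily coupled plant. This network is linear in its weights and is the easiest KAN to read. Does it suffice, at what rate, and what do its edges look like?

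The closest earlier results concern *basic sets*, on which every continuous function is a sum of continuous functions of single coordinates. These originate in Arnold's work on Hilbert's thirteenth problem [7]. Every one-dimensional compactum has a basic embedding in $\mathbb R^3$ [8], whereas no simple closed plane curve is basic [9]. Results in [10] treat differentiable summands for planar sets. On a convex plane curve, the problem is the Dirichlet problem for the wave equation, which [11] and [12] analyze through two involutions of the curve. To the author's knowledge, these results and their successors do not determine the optimal smoothness of the summands, or the spline rate, on a given closed curve in three or more dimensions.

Three contributions are made. 1) The critical sliding gain is identified for KANs of any depth. 2) When the return strokes cover the period, every smooth drift is shown to have a smooth one-layer representation on the orbit. 3) When the strokes are disjoint, matching upper and lower bounds show that a Hausdorff dimension governs both the gain and the smoothness of the edges. The third is the main result.

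The proofs draw on known ideas. They use Sullivan's expansion argument for groups acting on the circle (see [13]), and the correspondence between dimension and flows on trees [14]. The obstruction to smoothness is a Poincaré series. The regularity of such invariant distributions for Kleinian groups is studied in [15].

### Notation and Preliminaries

Let $\mathbb T\triangleq\mathbb R/T\mathbb Z$. Smooth means $C^\infty$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum norm of a vector or function. The length of an arc $Y$ is $|Y|$. Total variation and Lipschitz constant are denoted by $\operatorname{Var}$ and $\operatorname{Lip}$.

The relation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Constants may depend on the plant, the reference, and the fixed design parameters, but not on $G$ or on any running index or scale. Rates in $G$ refer to all sufficiently large $G$.

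## II. System Dynamics and Control Objective

The plant is that of [2],
$$\dot x=f(x)+u+d(t),\tag{1}$$
where $x,u\in\mathbb R^n$, $n\ge2$, the unknown drift $f$ is smooth, and $d$ is measurable with $\|d(t)\|_\infty\le\bar d$. The reference $x_d:\mathbb T\to(-a,a)^n$ is smooth, and $e\triangleq x-x_d$. The objective is to determine the sliding gain required for $e(t)\to0$.

**Assumption 1.** Each coordinate $x_{d,i}$ has exactly two critical points, both nondegenerate. They divide $\mathbb T$ into two closed arcs, the *return stroke* $J_i$ and the *advance stroke* $A_i$. Every non-extreme position is crossed strictly faster on $J_i$ than on $A_i$.

The reference is *covering* if the interiors of $J_1,\dots,J_n$ cover $\mathbb T$. It is *staggered* if $J_1,\dots,J_n$ are pairwise disjoint, as in a gait that swings one leg at a time.

Let $\sigma_i(t)$ be the other time at which $x_{d,i}$ takes the value $x_{d,i}(t)$, with the critical points left fixed. By the Morse lemma, $\sigma_i$ is a smooth orientation-reversing involution. It exchanges $J_i$ and $A_i$, and
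$$|\sigma_i'(t)|=\frac{|\dot x_{d,i}(t)|}{|\dot x_{d,i}(\sigma_it)|}$$
is greater than one inside $J_i$ and less than one inside $A_i$.

A function on $\mathbb T$ has the form $\phi\circ x_{d,i}$ exactly when it is $\sigma_i$-invariant. If it is smooth, then $\phi$ can be chosen smooth on $\mathbb R$, because a smooth even function of $\tau$ is a smooth function of $\tau^2$ [16].

## III. Control Development

### A. Lb-KAN Architecture

An $L$-layer KAN $\Phi(x,\theta)$ of shape $[n_1,\dots,n_{L+1}]$, with $n_1=n_{L+1}=n$, is defined by
$$\eta_1=x,\qquad \eta_{l+1,j}=\sum_i\phi_{l,j,i}(\eta_{l,i}),\qquad \Phi=\eta_{L+1}.$$
Each edge is a linear combination of $b(y)\triangleq y/(1+\exp(-y))$ and the $G+k$ uniform B-splines of degree $k\ge2$ associated with $G$ cells on $[-a,a]$. The coefficients form $\theta\in\Theta\triangleq\{\|\theta\|_\infty\le\bar\theta\}$, where $\bar\theta$ does not depend on $G$. Upper bounds below assume that $\bar\theta$ is sufficiently large. Lower bounds hold for every $\bar\theta$.

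Two standard spline estimates are used [17]. An $\alpha$-Hölder function $\phi$, $0<\alpha\le1$, can be approximated on $[-a,a]$ within $CG^{-\alpha}$ times its Hölder constant. A smooth $\phi$ can be approximated within $O(G^{-k-1})$. In both cases, the coefficients are bounded by $C\|\phi\|_\infty$.

The *orbital reconstruction error* is
$$E_G\triangleq\min_{\theta\in\Theta}\max_{t\in\mathbb T}\|f(x_d(t))-\Phi(x_d(t),\theta)\|_\infty .\tag{2}$$

### B. Weight Adaptation Law and Controller

Let $\widehat\Phi\triangleq\Phi(x,\hat\theta)$ and $\widehat\Phi'\triangleq\partial\widehat\Phi/\partial\hat\theta$. Following [2],
$$\dot{\hat\theta}=\operatorname{proj}\big(\Gamma\widehat\Phi'^\top e\big),\qquad u=-\widehat\Phi-k_ee-k_s\operatorname{sgn}(e)+\dot x_d,\tag{3}$$
where $\Gamma$ is symmetric positive definite, $k_e,k_s>0$, and $\hat\theta(0)\in\Theta$. The projection is onto the tangent cone of $\Theta$ in the $\Gamma^{-1}$ inner product. It does not increase the corresponding norm, and
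$$(\theta-\hat\theta)^\top\Gamma^{-1}(v-\operatorname{proj}v)\le0\quad\text{for all }\theta\in\Theta .$$
Solutions are absolutely continuous and satisfy, for almost all $t$,
$$\dot e\in f(x)-\widehat\Phi+d-k_ee-k_sK[\operatorname{sgn}](e),\tag{4}$$
where $K[\operatorname{sgn}]$ is the componentwise sign with value $[-1,1]$ at zero.

## IV. Stability Analysis

This section localizes the Lyapunov argument of [2] to the orbit and adds a converse. Assumption 1 is not needed. Let $\theta^*$ attain (2), and define $\tilde\theta\triangleq\theta^*-\hat\theta$, $\varepsilon\triangleq f-\Phi(\cdot,\theta^*)$, and
$$V\triangleq\tfrac12e^\top e+\tfrac12\tilde\theta^\top\Gamma^{-1}\tilde\theta .$$
For $\omega>0$, let $\kappa(\omega)$ be the Lipschitz constant of $\varepsilon$ on the ball of radius $\omega+\max_t\|x_d(t)\|$. Let $\bar R(\omega)$ be the supremum of $\|\Phi(x,\theta^*)-\widehat\Phi-\widehat\Phi'\tilde\theta\|_\infty$ over $V\le\omega^2/2$. Then $\bar R(\omega)\to0$ as $\omega\to0$, and $\bar R\equiv0$ if $L=1$.

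Since $\|\varepsilon(x_d)\|_\infty\le E_G$, using (3) and (4) on the set $V\le\omega^2/2$ gives, almost everywhere,
$$\dot V\le-(k_e-\kappa)\|e\|^2-(k_s-\bar d-E_G-\bar R)\|e\|_1 .\tag{5}$$

**Theorem 1.** *For every network shape, the critical sliding gain is $\bar d+E_G$, in the following sense.*

*(a) If $k_s>\bar d+E_G$, there is $\omega>0$ such that $V(0)<\omega^2/2$ implies $e(t)\to0$ for every admissible disturbance. If $L=1$, any $\omega$ is allowed provided $k_e>\kappa(\omega)$.*

*(b) Let $d(t)=\bar d\cos(\nu t)\mathbf 1$, where $\mathbf 1$ is the vector of ones and $\nu T/2\pi$ is irrational. If some solution has $e(t)\to0$, then every limit point $\theta_\infty$ of its weights satisfies*
$$\max_t\|f(x_d(t))-\Phi(x_d(t),\theta_\infty)\|_\infty\le k_s-\bar d.\tag{6}$$
*In particular, $k_s\ge\bar d+E_G$, regardless of $k_e$ and $\Gamma$.*

*Proof.* (a) Choose $\omega$ so that $\kappa\omega+\bar R\le k_s-\bar d-E_G$. Since $\|e\|^2\le\omega\|e\|_1$, (5) yields $\dot V\le-k_e\|e\|^2$. If instead $L=1$ and $k_e>\kappa$, it yields $\dot V\le-(k_e-\kappa)\|e\|^2$. In either case the sublevel set is invariant, $e$ is square integrable, and $\dot e$ is bounded. Barbalat's lemma gives $e\to0$.

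(b) By (3), $\dot{\hat\theta}\to0$. Hence there are $t_j\in T\mathbb Z$ with $t_j\to\infty$ such that $\hat\theta(t_j+\cdot)\to\theta_\infty$ locally uniformly and $\nu t_j\to\varphi$ modulo $2\pi$. Put $r\triangleq f(x_d)-\Phi(x_d,\theta_\infty)$. Integrating (4) over $[t_j+t,t_j+t+\tau]$, letting $j\to\infty$, and then letting $\tau\downarrow0$ gives
$$\|r(t)+\bar d\cos(\nu t+\varphi)\mathbf 1\|_\infty\le k_s .$$
Replacing $t$ by $t+mT$, $m\in\mathbb N$, leaves $r(t)$ unchanged, while the cosine takes values dense in $[-1,1]$. This proves (6). ∎

## V. Reconstruction Error Analysis

Assumption 1 holds from now on, and $L=1$ until Proposition 1. Different outputs then use different weights. It therefore suffices to consider one component $F\triangleq f_j\circ x_d$ and the equation
$$F=\sum_{i=1}^n\phi_i\circ x_{d,i}\quad\text{on }\mathbb T.\tag{7}$$
Given a partition of unity $p_1,\dots,p_n$ on $\mathbb T$, define $QH\triangleq\sum_i(p_iH)\circ\sigma_i$. Then
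$$(\mathrm{Id}+Q)H=\sum_{i=1}^n\big[p_iH+(p_iH)\circ\sigma_i\big],\tag{8}$$
and the $i$-th bracket is $\sigma_i$-invariant. Thus a solution of $(\mathrm{Id}+Q)H=F$ solves (7). The function $p_i$ will be supported inside $J_i$ for covering references and outside $J_i$ for staggered references.

### A. Covering References

Choose closed arcs $J_i'\subset\operatorname{int}J_i$ whose interiors still cover $\mathbb T$. Choose $\lambda<1$ such that $|\sigma_i'|\ge1/\lambda$ on $J_i'$. Let $\mathcal A$ be the space of sums in (7) with smooth $\phi_i$.

**Lemma 1.** *For a covering reference, every distribution that annihilates $\mathcal A$ is zero.*

*Proof.* Let $\zeta$ annihilate $\mathcal A$. Then $\zeta(1)=0$, so $\zeta=U'$ for a distribution $U$ on $\mathbb T$. Also $\zeta(\psi\circ\sigma_i)=-\zeta(\psi)$ for smooth $\psi$. The pullback of $U$ is defined by $\langle U\circ\sigma_i,\psi\rangle=\langle U,|\sigma_i'|\,\psi\circ\sigma_i\rangle$, so
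$$\langle U\circ\sigma_i,\psi'\rangle=-\langle U,(\psi\circ\sigma_i)'\rangle=\zeta(\psi\circ\sigma_i)=\langle U,\psi'\rangle .$$
Hence $U\circ\sigma_i-U$ is constant. Composing again with $\sigma_i$ shows that this constant is zero. It remains to prove that $U$ is constant.

*Expansion.* Fix $s_0>0$ so that every arc of length at most $s_0$ lies in some $J_i'$. Starting from such an arc $Y_0$, put $Y_{j+1}=\sigma_{i_j}(Y_j)$, where $Y_j\subset J'_{i_j}$. Stop at the first $N$ with $|Y_N|>s_0$. The inverse maps $g_j:Y_N\to Y_j$ satisfy $|g_j'|\le\lambda^{N-j}$ and
$$\log|g_j'|=\sum_{m=j}^{N-1}\log|\sigma_{i_m}'|\circ g_{m+1}.$$
By induction on $q$, $|g_j^{(q)}|\le C_q|g_j'|$. Indeed, if this holds through order $q$, the first $q$ derivatives of the displayed sum are bounded by geometric series, which gives the bound at order $q+1$. In particular, $|g_0'|\asymp|Y_0|$ on $Y_N$.

*Boundedness.* Let $\psi$ be a standard mollifier rescaled to $Y_0$, so that $|\psi^{(q)}|\le C_q|Y_0|^{-1-q}$. Invariance gives $\langle U,\psi\rangle=\langle U,|g_0'|\,\psi\circ g_0\rangle$. The test function on the right is bounded in every $C^q$ norm, independently of $Y_0$. Thus the mollifications of $U$ are uniformly bounded, and $U\in L^\infty$.

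*Constancy.* Let $Y_0$ shrink around a Lebesgue point $t_0$ of $U$. Then
$$\int_{Y_N}|U-U(t_0)|\lesssim\frac1{|Y_0|}\int_{Y_0}|U-U(t_0)|\to0 .$$
Along a subsequence, the arcs $Y_N$ contain a common arc. Let $O$ be the set of points near which $U=U(t_0)$ almost everywhere. This set is therefore nonempty, open, and invariant under every $\sigma_i$.

Suppose $O\ne\mathbb T$. Let $Y$ be a longest component of $O$, and choose $i$ with the midpoint of $Y$ in $\operatorname{int}J_i$. If $Y\subset J_i$, then $\sigma_i(Y)$ is a longer component, which is impossible. Otherwise $Y$ contains a fixed point of $\sigma_i$, so $\sigma_i$ is a decreasing involution of the interval $Y$. Its unique fixed point there cuts $Y$ into two exchanged parts. The part in $J_i$ is the shorter one, because it is expanded. Yet it contains the midpoint, a contradiction. Hence $U$ is constant and $\zeta=0$. ∎

**Theorem 2.** *For a covering reference and every smooth $f$, equation (7) has a smooth solution. Consequently, $E_G\lesssim G^{-k-1}$.*

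*Proof.* Take a smooth partition of unity with $\operatorname{supp}p_i\subset J_i'$. Let $\mathcal H^m$ be the Sobolev space with $\|H\|_{(m)}^2=\|H\|_{L^2}^2+\|H^{(m)}\|_{L^2}^2$. On the support of $p_i\circ\sigma_i$, one has $|\sigma_i'|\le\lambda$. The chain rule and a change of variables give
$$\|QH\|_{(m)}\le n\lambda^{m-1/2}\|H\|_{(m)}+C_m\|H\|_{(m-1)} .$$
Fix $m_0$ with $n\lambda^{m_0-1/2}<1/2$, and let $\Pi_M$ denote Fourier truncation at order $M$. For each $m\ge m_0$, the operator $Q(\mathrm{Id}-\Pi_M)$ has norm less than one on $\mathcal H^m$ for all large $M$. Thus $\mathrm{Id}+Q$ is a finite-rank perturbation of an invertible operator. Its range in $\mathcal H^{m_0}$ is closed and has finite codimension.

By Lemma 1, $\mathcal A$ is dense in $\mathcal H^{m_0}$, so it maps onto the finite-dimensional quotient. Hence $F=F_0+(\mathrm{Id}+Q)H$ for some $F_0\in\mathcal A$ and $H\in\mathcal H^{m_0}$. Equivalently,
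$$\big(\mathrm{Id}+Q(\mathrm{Id}-\Pi_M)\big)H=F-F_0-Q\Pi_MH .$$
The right side is smooth. For any $m\ge m_0$ and large $M$, the operator on the left is invertible on both $\mathcal H^{m_0}$ and $\mathcal H^m$. Therefore $H$ is smooth, and (8) gives $F\in\mathcal A$. The rate follows from Section III-A. ∎

### B. Staggered References

For a staggered reference, $J_j\subset\operatorname{int}A_i$ whenever $j\ne i$. In this subsection, let
$$\lambda\triangleq\max_{i\ne j}\max_{J_j}|\sigma_i'|<1 .$$
A *word* $w=i_1\cdots i_N$ has no two equal consecutive letters. Put $|w|\triangleq N$ and $\sigma_w\triangleq\sigma_{i_1}\circ\cdots\circ\sigma_{i_N}$. Define $J_\emptyset\triangleq\mathbb T$, $J_{wi}\triangleq\sigma_w(J_i)$, and $\ell_w\triangleq|J_w|$. Two such arcs are nested if one word is a prefix of the other, and are disjoint otherwise. The *limit set* of the reference and its dimension are
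$$\Lambda\triangleq\bigcap_N\bigcup_{|w|=N}J_w,\qquad\delta\triangleq\dim_H\Lambda .$$

If $w$ ends in $i$, then $\sigma_w(A_i)=J_w$. On $A_i$, the chain rule bounds $(\log|\sigma_w'|)'$ by a geometric series with ratio $\lambda$. Hence
$$|(\log|\sigma_w'|)'|\lesssim1\quad\text{and}\quad|\sigma_w'|\asymp\ell_w\quad\text{on }A_i,\qquad\qquad \ell_{wv}\asymp\ell_w\ell_v\lesssim\lambda^{|v|}\ell_w .\tag{9}$$

For $n\ge3$, the contractions $\sigma_i:J_j\to J_i$, $i\ne j$, have disjoint images and an aperiodic transition matrix. By the Bowen-Ruelle theorem for such systems ([18]; see also [19, Lemmas 2.7 and 2.12]), there is a strictly positive Lipschitz function $h$ on $\bigcup_jJ_j$ such that
$$\sum_{i\ne j}|\sigma_i'(t)|^\delta h(\sigma_it)=h(t),\qquad t\in J_j .\tag{10}$$
For $n=2$, $\Lambda$ consists of two points, and (10) holds with $\delta=0$ and $h=1$.

Let $I$ be a closed nondegenerate arc disjoint from every $J_i$, and put $I_w\triangleq\sigma_w(I)$. The arc $I_w$ lies in $J_w$ and misses every $J_{wi}$, so these arcs are pairwise disjoint. Since $|I_w|\asymp\ell_w$, it follows that $\sum_w\ell_w<\infty$.

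For $0<s<T$, let $W_s\triangleq\{w:\ell_w>s\}$. Let $W_s^+$ consist of the words outside $W_s$ that extend a word of $W_s$ by one letter.

**Lemma 2.** *If $n\ge3$, then $0<\delta<1$, $\sum_w\ell_w^\alpha<\infty$ for every $\alpha>\delta$, and*
$$\#W_s\le\#W_s^+\lesssim s^{-\delta}.$$
*If $n=2$, then $\#W_s^+=2$ and $\#W_s\lesssim\log(2T/s)$.*

*Proof.* For $n=2$, there are two words of each positive length, and the claim follows from (9).

Let $n\ge3$. Iterating (10), summing over $j$, and using (9) gives $Z_N\triangleq\sum_{|w|=N}\ell_w^\delta\asymp1$. This excludes $\delta=0$, since the number of words grows. It excludes $\delta=1$, since $\sum_w\ell_w<\infty$. Together with $\ell_w\lesssim\lambda^{|w|}$, it gives summability for $\alpha>\delta$.

The part of $Z_N$ over words that do not begin with a prescribed letter is also bounded below, because every word of length $N-1$ can be prefixed by an allowed letter. For large $N$, every word of length $N$ has exactly one prefix in $W_s^+$, and $\ell_w\asymp s$ on $W_s^+$. Therefore
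$$1\gtrsim Z_N\gtrsim\sum_{w\in W_s^+}\ell_w^\delta\gtrsim s^\delta\,\#W_s^+ .$$
Finally, $\#W_s\le\#W_s^+$ because every word has at least two one-letter extensions. ∎

Let $\Delta(r,Y)$ be the increment of $r$ across an arc $Y$ in the direction of increasing time, and define
$$\mu(r)\triangleq\sum_w\Delta(r,I_w).\tag{11}$$
The series converges absolutely if $r$ has bounded variation or is $\alpha$-Hölder with $\alpha>\delta$. Each $\sigma_i$ exchanges the arcs $I_w$ in pairs and reverses their orientation. Hence, for $\phi$ in either regularity class,
$$\mu(\phi\circ x_{d,i})=0.\tag{12}$$
Every word lies in $W_s$ or has a prefix in $W_s^+$. Thus, for $r$ of bounded variation,
$$|\mu(r)|\le2\,\#W_s\,\|r\|_\infty+\sum_{w\in W_s^+}\operatorname{Var}(r;J_w).\tag{13}$$

The drift is called *obstructed* if $\mu(f_j\circ x_d)\ne0$ for some component $j$ and some arc $I$.

Obstructed drifts form an open dense set. Indeed, the others form a linear subspace that is closed in the $C^1$ topology, so it suffices to find one obstructed drift. Let $t_1$ be the final endpoint of $I$. The point $x_d(t_1)$ is visited only once, since a second visit would occur at $\sigma_1t_1=\sigma_2t_1\in J_1\cap J_2$. A sufficiently narrow bump of height one at $x_d(t_1)$ therefore has $\mu=1$.

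**Theorem 3.** *Let the reference be staggered and let $f$ be smooth.*

*(a) If $n\ge3$, then (7) has a solution with $\delta$-Hölder edges, and $E_G\lesssim G^{-\delta}$. If $n=2$, then $E_G\lesssim1/\log G$.*

*(b) If $f$ is obstructed, then for every spline degree $k\ge2$,*
$$E_G\asymp G^{-\delta}\quad(n\ge3),\qquad\qquad E_G\asymp\frac1{\log G}\quad(n=2).$$
*Moreover, for an obstructed component, (7) has no solution with edges of bounded variation, and none with $\alpha$-Hölder edges for any $\alpha>\delta$.*

*Proof.* (a) On $J_j$, set
$$p_j=0,\qquad p_i=|\sigma_i'|^\delta\,\frac{h\circ\sigma_i}{h}\quad(i\ne j).$$
By (10), these functions sum to one. Extend the vector $(p_i)$ across each gap between the strokes, keeping it constant near both ends and interpolating linearly in between. The result is a Lipschitz partition of unity with $p_i=0$ near $J_i$.

Define $F_\emptyset\triangleq F$ and $F_{iw}\triangleq(p_iF_w)\circ\sigma_i$. For nonempty $w$, $F_w$ is supported in $\operatorname{int}J_w$. Terms with a repeated letter vanish, so $Q^NF=\sum_{|w|=N}F_w$. The factors $h$ telescope to give
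$$F_{vi}(\sigma_vt)=|\sigma_v'(t)|^\delta\,\frac{h(\sigma_vt)}{h(t)}\,F_i(t),\qquad t\in J_i .$$
Using (9),
$$\|F_w\|_\infty\lesssim\ell_w^\delta,\qquad\operatorname{Lip}F_w\lesssim\ell_w^{\delta-1}.\tag{14}$$

Suppose $n\ge3$. Then $H\triangleq\sum_{N\ge0}(-Q)^NF$ converges uniformly and solves $(\mathrm{Id}+Q)H=F$. The arcs $J_w$ containing a given point form a chain whose lengths decay geometrically. Since $0<\delta<1$, (14) shows that the terms of $H$ with $\ell_w\le s$ sum to $O(s^\delta)$. It also shows that the remaining terms sum to a function with Lipschitz constant $O(s^{\delta-1})$. Taking $s=|t-t'|$ gives
$$|H(t)-H(t')|\lesssim|t-t'|^\delta .$$

Define $\phi_i(x_{d,i}(t))\triangleq p_i(t)H(t)$ for $t\in A_i$, and extend $\phi_i$ by zero. Since $\dot x_{d,i}\ne0$ on $\operatorname{supp}p_i$, each $\phi_i$ is $\delta$-Hölder. These edges solve (7) by (8), and Section III-A gives $E_G\lesssim G^{-\delta}$.

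Suppose $n=2$. Both involutions exchange the two points of $\Lambda$, so $x_d$ takes the same value at both. Constants are splines, so it can be assumed that $F=0$ on $\Lambda$. Every $J_v$ meets $\Lambda$, and hence $|F|\lesssim\lambda^{|v|}$ on $J_v$.

For $t\notin\Lambda$, let $w$ be the longest word with $t\in J_w$. Then $F_v(t)=0$ unless $w=vv'$, in which case $|F_v(t)|\le|F(\sigma_v^{-1}t)|\lesssim\lambda^{|v'|}$. On $\Lambda$, every $F_v$ vanishes. Thus $\sum_{m\ge0}|Q^mF|\le C$ on $\mathbb T$. Define
$$H_N\triangleq\sum_{m=0}^{N-1}\Big(1-\frac mN\Big)(-Q)^mF,\qquad\text{so that}\qquad F-(\mathrm{Id}+Q)H_N=\frac1N\sum_{m=1}^N(-Q)^mF .$$
The functions $H_N$ are uniformly bounded, and $\operatorname{Lip}H_N\le C^N$. Forming edges from $H_N$ as above gives $E_G\lesssim1/N+C^N/G$. Taking $N=\lfloor c\log G\rfloor$ with $c$ small completes (a).

(b) The statements about exact solutions follow from (12). For the rate, let $\mu(F)\ne0$, fix any $\theta\in\Theta$, and let $r\triangleq F-\sum_i\phi_i\circ x_{d,i}$ be its residual. Then $\mu(r)=\mu(F)$.

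The spline part $S_i$ of $\phi_i$ satisfies $|S_i'|\lesssim G$ and $\operatorname{Lip}S_i'\lesssim G^2$. On an arc $Y$ with $|Y|\le1/G$, let $y_i$ be the affine Taylor approximation of $x_{d,i}$ at a point of $Y$. Then
$$\big|(S_i\circ x_{d,i}-S_i\circ y_i)'\big|\lesssim G^2\cdot G^{-2}+G\cdot G^{-1}\lesssim1 .$$
The function $F$ and the terms containing $b$ also have bounded derivatives. Each $y_i(Y)$ contains a bounded number of knots.

Hence $r=q+g$ on $Y$, where $|g'|\lesssim1$, $g$ vanishes at one point, and $q$ is continuous with a bounded number of polynomial pieces of degree at most $k$. The variation of each piece is at most $2k$ times its maximum modulus. Therefore
$$\operatorname{Var}(r;Y)\lesssim\|r\|_\infty+G^{-1}.$$
Substituting this into (13) with $s=1/G$ and using Lemma 2 yields
$$|\mu(F)|\lesssim G^\delta\|r\|_\infty+G^{\delta-1}\quad(n\ge3),\qquad|\mu(F)|\lesssim\|r\|_\infty\log G+G^{-1}\quad(n=2).$$
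The last term tends to zero in both cases, which proves the lower bounds. ∎

The proof uses only the disjointness of the strokes and $\lambda<1$. Both persist under smooth $C^2$-small perturbations of the reference, so such perturbations do not remove the slow rate.

### C. Consequences for Functional Decomposition

The roughness in Theorem 3 must appear in the edges that the controller learns.

**Corollary 1.** *Let the reference be staggered, $n\ge3$, and $f$ obstructed. Let $\epsilon\triangleq k_s-\bar d>0$ be sufficiently small. If $e(t)\to0$ under the disturbance of Theorem 1(b), then every limit point of the weights has an edge with*
$$\operatorname{Lip}\phi_i\ge c\,\epsilon^{\,1-1/\delta},$$
*where $c>0$ depends only on $f$ and $x_d$.*

*Proof.* By (6), the residual $r$ of an obstructed component satisfies $\|r\|_\infty\le\epsilon$. By (12), (13), and Lemma 2,
$$|\mu(F)|\le Cs^{-\delta}(\epsilon+s\operatorname{Lip}r).$$
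Choosing $s^\delta=2C\epsilon/|\mu(F)|$ gives $\operatorname{Lip}r\gtrsim\epsilon^{1-1/\delta}$. Finally, $\operatorname{Lip}r\lesssim1+\max_i\operatorname{Lip}\phi_i$. ∎

Thus steep features in a plotted edge need not reflect any roughness of the plant. A hidden layer makes them unnecessary.

**Proposition 1.** *For a staggered reference with $n\ge3$ and every smooth $f$, the shape $[n,3n,n]$ has $E_G\lesssim G^{-k-1}$.*

*Proof.* Put $D_j\triangleq x_{d,j}-x_{d,j}\circ\sigma_1$ for $j=2,3$. Suppose $D_2(t)=D_3(t)=0$ and $t'\triangleq\sigma_1t\ne t$. Then $t'=\sigma_2t=\sigma_3t$, so each of the disjoint arcs $J_1,J_2,J_3$ contains $t$ or $t'$, which is impossible. At a fixed point of $\sigma_1$, $D_2'=2\dot x_{d,2}\ne0$. Therefore
$$\frac{(F-F\circ\sigma_1)D_j}{D_2^2+D_3^2}$$
is smooth and $\sigma_1$-invariant. It equals $\beta_j\circ x_{d,1}$ for a smooth $\beta_j$.

By construction, $F-\sum_{j=2}^3\beta_j(x_{d,1})x_{d,j}$ is also $\sigma_1$-invariant, so it equals $\beta_1\circ x_{d,1}$ for a smooth $\beta_1$. On the orbit,
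$$F=\Big[\beta_1(x_1)-\frac12\sum_{j=2}^3\big(\beta_j(x_1)^2+x_j^2\big)\Big]+\frac12\sum_{j=2}^3\big[\beta_j(x_1)+x_j\big]^2 .$$
The three brackets serve as hidden nodes for this output. Rescale them into $[-a/2,a/2]$ and approximate every smooth edge as in Section III-A. ∎

## VI. Example

Consider $n$ crank-and-slotted-lever motions with equally spaced phases,
$$x_{d,i}(t)=\frac{\sin(t-c_i)}{1-\rho\cos(t-c_i)},\qquad c_i=\frac{2\pi i}{n},\qquad0<\rho<1 .$$
In the coordinate $z=\exp(\mathrm i(t-c_i))$,
$$x_{d,i}=\frac{z^2-1}{\mathrm i(2z-\rho z^2-\rho)},\qquad\sigma_i(z)=\frac{\rho z-1}{z-\rho},\qquad|\sigma_i'|=\frac{1-\rho^2}{|z-\rho|^2}.$$
Assumption 1 holds with $J_i=\{|t-c_i|\le\arccos\rho\}$. The reference is covering for $\rho<\cos(\pi/n)$ and staggered for $\rho>\cos(\pi/n)$.

**Proposition 2.** *For $\rho>\cos(\pi/n)$, every drift with a component equal to $x_1x_2$ is obstructed.*

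*Proof.* Regard all functions as rational functions of $\exp(\mathrm it)$. Let $\mathbb D_i$ be the closed disc orthogonal to the unit circle that meets it in $J_i$. These discs are disjoint, and $\sigma_i$ exchanges the interior and exterior of $\mathbb D_i$. The two poles of $x_{d,i}$ lie on $\partial\mathbb D_i$ and are exchanged by $\sigma_i$.

Let $\Omega$ be the connected complement of the discs, and fix $z_0\in\Omega$ on the unit circle. For $F=x_{d,1}x_{d,2}$, put
$$\Xi(z)\triangleq\sum_w(-1)^{|w|}\big[F(\sigma_wz)-F(\sigma_wz_0)\big].$$
For $|w|\ge2$, $\sigma_w(\Omega)$ lies in the orthogonal disc over $J_w$. That disc has diameter $O(\ell_w)$ and stays uniformly away from the poles. These terms therefore sum uniformly to a bounded function, and $\Xi$ is holomorphic on $\Omega$.

If $I$ runs from $z_0$ to $z$, then $\Xi(z)=\mu(F)$. So an unobstructed drift would have $\Xi\equiv0$. However, near a pole $P$ of $x_{d,1}$, $\Xi$ differs by a bounded function from
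$$F(z)-F(\sigma_1z)=x_{d,1}(z)\big[x_{d,2}(z)-x_{d,2}(\sigma_1z)\big].$$
Since $x_{d,2}$ has degree two, the bracket vanishes at $P$ only if $\sigma_1P\in\{P,\sigma_2P\}$. This fails, because $\sigma_1P\in\mathbb D_1\setminus\{P\}$ and $\sigma_2P\in\mathbb D_2$. Hence $\Xi$ is unbounded. ∎

For $n=3$ and $\rho=\sqrt3/2$, $\Lambda$ is the limit set of McMullen's three-reflection group [20]. Its dimension is $0.295546475\pm5\cdot10^{-9}$ by [19, Theorem 1.9]. Table I collects the resulting rates.

**Table I. Critical sliding gain minus $\bar d$, for a smooth drift with a component $x_1x_2$**

| States | Crank ratio | Shape | Excess gain |
|---|---|---|---|
| 2 | $0<\rho<1$ | $[2,2]$ | $\asymp1/\log G$ |
| 3 | $0<\rho<1/2$ | $[3,3]$ | $O(G^{-k-1})$ |
| 3 | $1/2<\rho<1$ | $[3,3]$ | $\asymp G^{-\delta(\rho)}$ |
| 3 | $\rho=\sqrt3/2$ | $[3,3]$ | $\asymp G^{-0.2955\ldots}$ |
| 3 | $1/2<\rho<1$ | $[3,9,3]$ | $O(G^{-k-1})$ |

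At $\rho=\sqrt3/2$, an excess gain $\epsilon$ requires a one-layer grid of order $\epsilon^{-3.38\ldots}$ and edge slopes of order at least $\epsilon^{-2.38\ldots}$. For the same plant with $\rho<1/2$, a cubic grid of order $\epsilon^{-1/4}$ suffices.

## VII. Conclusions

The sliding gain that an Lb-KAN needs on a periodic reference is set by its reconstruction error on the orbit. For covering and staggered quick-return references, one layer brings this gain arbitrarily close to the disturbance bound for every smooth plant. Covering references give the full spline rate. For staggered references with at least three states and a generic drift, the rate exponent and the optimal Hölder exponent of the edges both equal the dimension of the reference's limit set. A hidden layer restores the spline rate, although the tracking guarantee is then local in the weights.

The analysis does not treat return strokes that meet without their interiors covering the period, including the threshold $\rho=\cos(\pi/n)$. It also does not treat coordinates with more than two turning points. Determining the rates in these cases is left for future work.
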